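# Online Energy-Efficient Flow Scheduling on Exclusive Virtual Circuits: A Tight Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. proposed saving energy in data center networks by preemptively scheduling deadline-constrained flows on virtual circuits, where a transmitting flow occupies its whole path exclusively. They assume that all flows are known in advance. We determine what this knowledge is worth when a link at rate $x$ draws power $x^\alpha$, for fixed $\alpha>1$, with no idle power and no rate cap. On a single link it is known to be worth only a constant factor. For networks with $n$ flows, we prove that the optimal competitive ratio, with unrestricted computation, is $\Theta(\log^{\alpha-1}n)$. The lower bound holds for randomized algorithms on a line network. If the online algorithm may stretch every flow's time window by an integer factor $\kappa\le n/2$, the optimal ratio is $\Theta((\log n/\log 2\kappa)^{\alpha-1})$. For hard deadlines and given paths of at most $L$ links, it lies between $\Omega(L^{(\alpha-1)/2})$ and $O(L^{\alpha-1})$.

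## I. Introduction

Network devices take a considerable share of the energy used by a data center. Slowing links down saves energy, but many flows are useful only if they finish on time. Wang, Zhang, Zheng, Vasilakos, Ren and Liu [1] formulated this tradeoff as Deadline-Constrained Flow Scheduling (DCFS). Each flow has a release time, a deadline and a path, and it holds all links of the path while it transmits. By assigning virtual weights to flows, they related DCFS to the single-processor speed scaling problem of Yao, Demers and Shenker [2].

The algorithms in [1] are offline, whereas flows are generated by requests that are hard to foresee. In related models this difference matters little. Constant-competitive algorithms exist for one processor [2], [3] and for parallel processors [4]. If flows may share links, the single-processor analysis applies link by link. It is therefore natural to ask: *can virtual circuits also be scheduled online within a constant factor of the minimum energy?*

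We show that they cannot, and we determine the loss up to a factor depending only on $\alpha$. For power $x^\alpha$ with no idle power and no rate cap, our contributions are as follows.

*i)* On a line network, every randomized online algorithm has competitive ratio $\Omega(\log^{\alpha-1}n)$. This holds even if everything about future flows is known except their positions on the line.

*ii)* A deterministic algorithm, **Cell-Density**, matches this bound on every network. It solves a convex program that has polynomial size on a line but may have exponential size in general. The bound persists if routes must also be chosen.

*iii)* If the algorithm may stretch time windows by an integer factor $\kappa\le n/2$, the optimal ratio is $\Theta((\log_{2\kappa}n)^{\alpha-1})$. A constant ratio thus requires $\kappa=n^{\Omega(1)}$.

*iv)* On given paths of at most $L$ links, the same algorithm is $O(L^{\alpha-1})$-competitive, regardless of $n$. With hard deadlines, every algorithm has ratio $\Omega(L^{(\alpha-1)/2})$ on some network. We do not close this gap.

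Section II gives the model. Section III proves the lower bounds, which are the main technical part. Section IV presents and analyzes the algorithm. Section V reviews related work and Section VI concludes.

## II. The Model

### A. The Network

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with identical links. A link at rate $x$ draws power $x^\alpha$. As in the treatment of DCFS in [1, Section III], idle power and the maximum rate are omitted. Constants in asymptotic notation depend only on $\alpha$. We write $q=\alpha/(\alpha-1)$, so that $(q-1)\alpha=q$ and $\alpha/q=\alpha-1$.

### B. Flows and Schedules

Flow $j_i$ has an amount $w_i>0$ of data, a nonempty path $\mathcal P_i$, and a *span* $[r_i,d_i)$ with integer endpoints. Rescaling time multiplies all energies by a common factor, so our constructions may use rational endpoints. The number of flows is $n$, and $\Delta$ is the ratio of the longest span to the shortest.

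Two flows *conflict* if their paths share a link. A set of flows without conflicts is *compatible*. A schedule assigns measurable rates $s_i(t)\ge0$ such that, at every time, the flows with positive rate are compatible.

For an integer $\kappa\ge1$, flow $j_i$ is *live* during $[r_i,\,r_i+\kappa(d_i-r_i))$. A schedule has *stretch* $\kappa$ if every flow transmits only while live and $\int s_i=w_i$. Stretch 1 means that all deadlines are met.

We use the *virtual weights* $w_i'=|\mathcal P_i|^{1/\alpha}w_i$ of [1] and the virtual rates $u_i=|\mathcal P_i|^{1/\alpha}s_i$. Then $\int u_i=w_i'$, and the energy is

$$\Phi=\sum_i|\mathcal P_i|\int s_i(t)^\alpha\,dt=\sum_i\int u_i(t)^\alpha\,dt .$$

Sending virtual weight $W$ at a constant rate for time $T$ costs $W^\alpha T^{1-\alpha}$.

We denote by $\Phi_{opt}$ the minimum energy of a schedule with stretch 1. We work with this optimum directly and do not use program $(P_1)$ of [1], whose per-link constraints do not always yield a circuit schedule. For example, the three leaf-to-leaf paths of a three-leaf star conflict pairwise, although each link lies on only two of them.

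### C. Online Algorithms

An online algorithm knows the network and learns each flow at its release time. An algorithm with stretch $\kappa$ is *$\rho$-competitive* if it always produces a schedule with stretch $\kappa$ and, on every instance, its expected energy is at most $\rho\,\Phi_{opt}$. Its computation time is not restricted.

We will use the following bound on the Average Rate algorithm.

**Fact 1 ([2], [5]).** *Let $\beta\ge2$. Suppose jobs with sizes $a_i$ and windows $W_i$ can be scheduled preemptively, with energy $F$, on one processor of power $s^\beta$. Then*

$$\int\Big(\sum_{i:\,t\in W_i}\frac{a_i}{|W_i|}\Big)^\beta dt\le 2^{\beta-1}\beta^\beta F .$$

## III. Lower Bounds for Online DCFS

In this section we first bound the energy of online algorithms through prices. We then apply the bound to networks with short paths, and finally to the line.

### A. Preliminaries

A *random instance* is generated by finitely many independent random choices, each made at a fixed time. Let $\mathcal F_t$ denote the choices made up to and including time $t$. The set of flows, their spans and their virtual weights are deterministic. The path $\mathcal P_i$ is determined by $\mathcal F_{r_i}$, and flows are live only within $[0,1)$.

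Given random variables $\pi_i\ge0$, define the *price* of $j_i$ at time $t$ as $\pi_i(t)=\mathbb E[\pi_i\mid\mathcal F_t]$. Let

$$\Pi(t)=\max\Big\{\sum_{j_i\in A}\pi_i(t)^q:\ A\text{ is a compatible set of flows live at }t\Big\}.$$

The next lemma combines Yao's principle [6] with weak duality, which was used for speed scaling in [7].

**Lemma 1.** *Every online algorithm satisfies*

$$\sum_i w_i'\,\mathbb E\pi_i\le\Big(\int_0^1\mathbb E\,\Pi(t)\,dt\Big)^{1/q}(\mathbb E\Phi)^{1/\alpha}.$$

*Proof.* It suffices to prove this for each fixed value of the algorithm's own random bits. Then $u_i(t)$ is determined by $\mathcal F_t$, so

$$\sum_i w_i'\,\mathbb E\pi_i=\int_0^1\sum_i\mathbb E[\pi_iu_i(t)]\,dt=\int_0^1\mathbb E\sum_i\pi_i(t)u_i(t)\,dt .$$

The flows with $u_i(t)>0$ are live and compatible. Hölder's inequality, applied jointly over flows, times and outcomes, gives the claim. ∎

If $\mathbb E\Phi\ge V$ and $\Phi_{opt}\le U$ for every outcome, then the algorithm has ratio at least $V/U$ on some outcome.

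### B. Networks with Short Paths

Suppose that each flow is to use a nonempty set of at most $h$ *special* links. Make the special links node-disjoint, and give every flow a private two-link *connector* between every two of their endpoints. Each flow's set then extends to a simple path with fewer than $3h$ links, and two flows conflict exactly when they share a special link. The network does not depend on which sets are chosen.

**Theorem 1.** *For every $L\ge12$ there is a network on which every randomized online algorithm with stretch 1 has competitive ratio $\Omega(L^{(\alpha-1)/2})$ for flows whose given paths have at most $L$ links.*

*Proof.* Let $k=\lfloor\sqrt{L/3}\rfloor\ge2$, $h=k^2$ and $K=\lceil k^{1/q}\rceil$. Call the first $1/k$ of a time interval its *early part* and the rest its *late part*. Form a binary tree of half-open intervals with depths $1,\dots,h$. The root is $[0,1)$, and the children of an interval are its two parts.

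Each interval $I$ of the tree has $K$ flows, with span $I$ and virtual weight $|I|$. When its early part ends, one of them is chosen uniformly as the *winner*.

There is a special link $e_I$ for each interval, and a special link $e_{i,v}$ for each flow $j_i$ and each depth $v$ greater than its own. A flow $j_i$ of an interval $I$ at depth $v_0$ uses

- the link $e_I$;
- the links $e_{i,v}$ for $v>v_0$;
- the link $e_{i',v_0}$ for each winner $j_{i'}$ of an ancestor whose late part contains $I$.

These are at most $h$ links, all determined at the release time. At any time, one interval of each depth is live. Two live flows conflict exactly when they belong to the same interval, or when one is a winner in its late part and the other is deeper.

Offline, send each winner in the early part of its interval, and the other flows consecutively in the late part. No conflict occurs. Interval $I$ costs at most

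$$|I|\big(k^{\alpha-1}+2^{\alpha-1}(K-1)^\alpha\big)\le2^\alpha k^{\alpha-1}|I| .$$

Hence $\Phi_{opt}\le2^\alpha k^{\alpha-1}h$.

Let $\pi_i$ be 1 for winners and 0 otherwise, so that $\sum_iw_i'\,\mathbb E\pi_i=h$. A compatible live set contains at most one winner that has already been chosen. It also contains at most one flow, of price $1/K$, from each interval that is in its early part. The early parts have total length $h/k$, so $\int\Pi\le1+(h/k)K^{-q}\le2$. Lemma 1 gives $\mathbb E\Phi\ge2^{1-\alpha}h^\alpha$, and the ratio is at least $2^{1-2\alpha}k^{\alpha-1}$. ∎

### C. A Construction on the Line

The preceding instance has about $K2^h$ flows, so it yields only $\Omega(\log^{(\alpha-1)/2}n)$. To obtain the full exponent, we reveal the winners gradually through tournaments, and run smaller copies of the instance beside the tournaments. Weighted by their contribution, most of these copies live on nearly the same time scale as their parent's tournament. This keeps the number of flows small.

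Set

$$\theta=\frac1{2\kappa},\qquad\gamma=2^{1-q},\qquad M=\big\lceil2^{(\alpha+1)/(\alpha-1)}\big\rceil .$$

An integer $J\ge1$ and a threshold $\eta\in(0,1)$ will be chosen later. A *segment* is a set of consecutive links. The instance is generated by the call **Block**$(\text{whole line},[0,1),1)$ of Algorithm 1. Each tournament and each flow *belongs* to the nearest enclosing block and uses that block's parameters $a,T,b$.

---

**Algorithm 1: Generating the instance**

**Block**$(Q,[a,a+T),b)$

1. If $Tb^q<\eta$, stop. Such a block is *void*.
2. $Q^*\leftarrow$ **Tournament**$_0(Q,[a,a+\theta T))$.
3. Call the *successor* **Block**$(Q^*,[a+\theta T,a+T),b)$.

**Tournament**$_l(Q,I)$, of *level* $l\in\{0,\dots,J\}$

1. If $l=J$, release at the start of $I$ one flow with path $Q$, deadline $a+2\theta T$ and virtual weight $Tb^{q-1}M^{-J}$. Return $Q$.
2. Otherwise set $Q_0=Q$ and divide $I$ into equal half-open *phases* $I_1,\dots,I_M$.
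3. For $k=1,\dots,M$:
   - Cut $Q_{k-1}$ into three equal segments $X,Y,Z$.
   - Concurrently call **Tournament**$_{l+1}(X,I_k)$, **Tournament**$_{l+1}(Y,I_k)$ and the *side block* **Block**$(Z,I_k,(1-\gamma)^{1/q}2^{-l}b)$.
   - At the end of $I_k$, a fair coin *selects* one of the two tournaments and *rejects* the other. Let $Q_k$ be the segment returned by the selected one.
4. Return $Q_M$.

---

The *mass* of a block is $Tb^q$. Its *children* are its successor and the side blocks called by its tournaments. A child has at most $1-\theta$ times its parent's mass, so the recursion is finite. We take a line with $3^N$ links, where $N$ is large enough for all cuts to be possible. The coins affect only the positions of the segments. Let $\Lambda$ be the total mass of the non-void blocks.

A call is *running* at time $t$ if its interval contains $t$. A flow is *inside* a call if that call or one of its descendants releases it. Its path then lies in the call's segment. A flow is live only while its block is running, because

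$$r_i+\kappa(d_i-r_i)\le\kappa(a+2\theta T)-(\kappa-1)a=a+T .$$

The *chain* of a level-$J$ tournament is its single flow. The chain of any other tournament is the union of the chains of its $M$ selected subtournaments. By induction, the chain of a level-$l$ tournament has virtual weight $Tb^{q-1}M^{-l}$, and each of its paths contains the returned segment.

The *winners* of a block are the flows in the chain of its level-0 tournament. Every other flow of the block lies in the chain of exactly one rejected tournament.

### D. Analysis of the Construction

**Lemma 2.** *For every outcome of the coins, $\Phi_{opt}\le2\theta^{1-\alpha}\Lambda$.*

*Proof.* We schedule each non-void block as follows. A winner is sent during the interval of the level-$J$ tournament that releases it. For the other flows, reserve disjoint intervals $R_1,\dots,R_J$ in $[a+\theta T,a+2\theta T)$ with $|R_l|=2^{-l}\theta T$. During $R_l$, every rejected level-$l$ tournament of the block sends the flows of its chain consecutively, at a common virtual rate. All deadlines are met.

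We first claim that the rejected level-$l$ tournaments of a block have pairwise disjoint segments, all disjoint from $Q^*$. More precisely, within any tournament of that block with level $l'<l$, their segments are pairwise disjoint and avoid the returned segment. Use downward induction on $l'$. Those arising in phase $k$ are pairwise disjoint and lie in $Q_{k-1}\setminus Q_k$. This is immediate if $l'=l-1$, and otherwise follows from the hypothesis for the two subtournaments. The sets $Q_{k-1}\setminus Q_k$ are pairwise disjoint and avoid $Q_M$, which proves the claim.

Next fix $t$. We show, by induction from the innermost calls outward, that the transmitting flows inside each running call are compatible. Void blocks and level-$J$ tournaments are trivial. In any other running tournament, the transmitting flows lie inside the three calls of the current phase, whose segments are disjoint. For a block with $t<a+\theta T$, apply the hypothesis to its level-0 tournament. For a block with $t\ge a+\theta T$, the transmitting flows are those inside the successor, which lie in $Q^*$, and at most one from each rejected tournament of a single level. By the claim they are compatible.

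Finally, consider a block of mass $m=Tb^q$. Its winners are sent at virtual rate $b^{q-1}/\theta$ for total time $\theta T$, and cost $\theta^{1-\alpha}m$. It has $\frac12(2M)^l$ rejected tournaments of level $l$, whose chains cost

$$\tfrac12(2M)^l\,(Tb^{q-1}M^{-l})^\alpha(2^{-l}\theta T)^{1-\alpha}=\tfrac12\big(2^\alpha M^{1-\alpha}\big)^l\,\theta^{1-\alpha}m .$$

Since $2^\alpha M^{1-\alpha}\le\frac12$, summing over levels and blocks proves the lemma. ∎

**Lemma 3.** *Every online algorithm with stretch $\kappa$ has $\mathbb E\Phi\ge\Lambda^\alpha$.*

*Proof.* For a flow belonging to a block with parameter $b$, let $\pi_i=b$ if it is a winner and $\pi_i=0$ otherwise. The winners of a block have virtual weight $Tb^{q-1}$, so $\sum_iw_i'\pi_i=\Lambda$. By Lemma 1 it suffices to show that $\Pi(t)\le1$.

A flow is a winner exactly when its tournaments of levels $1,\dots,J$ within its block are all selected. Suppose the flow is live at $t$. Let $l$ be the largest level of one of these tournaments that is still running, with $l=0$ if there is none. Exactly $l$ of its coins remain to be tossed. Thus $\pi_i(t)=2^{-l}b$ if its tournaments of levels above $l$ were all selected, and $\pi_i(t)=0$ otherwise.

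Let $A$ be a compatible set of live flows with positive prices inside a running call. We prove by induction from the innermost calls outward that

$$\sum_{j_i\in A}\pi_i(t)^q\le\begin{cases}b^q&\text{for a block},\\(2^{-l}b)^q&\text{for a level-}l\text{ tournament}.\end{cases}\tag{1}$$

This is immediate for void blocks and level-$J$ tournaments.

*Case 1: a tournament of level $l<J$, in phase $k$.* Blocks called during earlier phases have ended. Hence the only live flows from earlier phases that have positive price are those in the selected chains. Each has price $2^{-l}b$, and its path contains $Q_{k-1}$. The paths of flows inside the three current calls lie in $Q_{k-1}$. If $A$ contains a flow from an earlier phase, it therefore contains nothing else, and (1) holds. Otherwise the hypothesis bounds the sum by

$$2(2^{-l-1}b)^q+(1-\gamma)(2^{-l}b)^q=(2^{-l}b)^q .$$

*Case 2: a non-void block.* If $t<a+\theta T$, apply the hypothesis to its level-0 tournament. Otherwise $A$ consists of winners of this block and flows inside its successor. Such a winner has price $b$ and its path contains $Q^*$, so it conflicts with all the other candidates. If $A$ contains no such winner, apply the hypothesis to the successor.

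For the root block, (1) gives $\Pi(t)\le1$. ∎

It remains to make $\theta\Lambda$ large with few flows.

**Lemma 4.** *There is a constant $c'=c'(\alpha)$ such that, for every $H\ge2$, one can choose $J$ and $\eta$ so that $\theta\Lambda\ge H/2$, while the number of flows and $\Delta$ are at most $(2\kappa)^{c'H}$.*

*Proof.* The children of a non-void block of mass $m$ have masses $f_1m,f_2m,\dots$, where the fractions $f_x$ do not depend on the block. The successor has fraction $1-\theta$. For $0\le l<J$, the level-$l$ tournaments call $M(2M)^l$ side blocks. Each has fraction $\theta(1-\gamma)M^{-l-1}2^{-lq}$, so together they have fraction $\theta(1-\gamma)\gamma^l$. Hence

$$\sum_xf_x=1-\theta\gamma^J.\tag{2}$$

Using $(1-\theta)\ln\frac1{1-\theta}\le\theta$, we also obtain

$$\xi:=\sum_xf_x\ln\frac1{f_x}\le\theta+\theta\sum_{l\ge0}(1-\gamma)\gamma^l\Big(\ln\frac{2\kappa M}{1-\gamma}+l\ln(2^qM)\Big)\le c\,\theta\ln(2\kappa).\tag{3}$$

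Here $c$ depends only on $\alpha$, and in particular not on $J$.

Let $m_0$ be the total mass of the void blocks. Telescoping (2) over the tree of blocks gives

$$m_0=1-\theta\gamma^J\Lambda.\tag{4}$$

Now let $\varphi(m)=m\ln(1/m)$. The children of a non-void block of mass $m\le1$ satisfy

$$\sum_x\varphi(f_xm)=\varphi(m)\sum_xf_x+m\xi\le\varphi(m)+m\xi .$$

Since $\varphi(1)=0$, telescoping shows that $\varphi$ sums to at most $\xi\Lambda$ over the void blocks. Their masses are below $\eta$, so

$$m_0\ln(1/\eta)\le\xi\Lambda.\tag{5}$$

Let $J$ be the least integer with $\gamma^J\le1/H$, and let $\eta=(2\kappa)^{-cH}$. Then (3)–(5) give $1\le2\theta\Lambda/H$, as required.

By (4), $\Lambda\le1/(\theta\gamma^J)\le2\kappa H/\gamma$. There are at most $\Lambda/\eta$ non-void blocks, and $(2M)^J=H^{O(1)}$ flows belong to each. The number of flows is therefore $(2\kappa)^{O(H)}$. Since $b\le1$, every non-void block has $\eta\le T\le1$, and its spans have lengths between $\theta T$ and $2\theta T$. Thus $\Delta\le2/\eta$. ∎

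**Theorem 2.** *For all integers $\kappa\ge1$ and $n\ge2\kappa$, there is a line network on which every randomized online algorithm with stretch $\kappa$ has competitive ratio $\Omega((\log_{2\kappa}n)^{\alpha-1})$ for instances with at most $n$ flows and $\Delta\le n$. This holds even if all spans, amounts of data and path lengths are known in advance.*

*Proof.* Let $H=(\log_{2\kappa}n)/c'$. If $H\ge2$, Lemmas 2–4 give a ratio of at least

$$\frac{\Lambda^\alpha}{2\theta^{1-\alpha}\Lambda}=\frac12(\theta\Lambda)^{\alpha-1}\ge\frac12(H/2)^{\alpha-1}.$$

The listed data do not depend on the coins, so revealing them does not affect Lemma 1.

If $H<2$, a constant lower bound suffices. Put $\kappa$ unit flows with consecutive unit spans on one link. Then $\Phi_{opt}=\kappa$. Any schedule with stretch $\kappa$ finishes within time $2\kappa$, and so costs at least $2^{1-\alpha}\kappa$. ∎

**Remark.** Non-void blocks are nested at most $1+2\kappa\ln(1/\eta)$ deep, and each makes at most $2M^J$ nested cuts. A line with $2^{\kappa\log^{O(1)}n}$ links therefore suffices.

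The ratio is also attained on a general network of size polynomial in $n$. Give each flow a private special link, and create one more for each pair of flows. The earlier flow of the pair always uses it, with ties broken in a fixed order. The later flow uses it exactly when the two conflict on the line. The connectors of Section III-B then reproduce all conflicts, and we keep the virtual weights.

## IV. An Online Algorithm for DCFS

We now match Theorem 2 on every network. The algorithm serves each flow at a fixed density, as Average Rate [2] does, and shares time among compatible sets in the cheapest way.

### A. The Algorithm

For a nonnegative vector $v$ indexed by flows, define

$$\|v\|=\min\Big\{\sum_A\|v^A\|_\alpha:\ v=\sum_Av^A\Big\},$$

where $A$ ranges over compatible sets, $v^A\ge0$ is supported on $A$, and $\|\cdot\|_\alpha$ is the $\ell_\alpha$ norm. This function is subadditive and positively homogeneous.

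**Lemma 5.** *The minimum energy for sending virtual amounts $v$ in a common interval of length $T$ is $T^{1-\alpha}\|v\|^\alpha$.*

*Proof.* Take an optimal decomposition of $v\ne0$, and send each nonzero $v^A$ at constant rates for time $T\|v^A\|_\alpha/\|v\|$. The power is always $(\|v\|/T)^\alpha$.

Conversely, given a schedule $u$ with energy $\Phi$, let $v^A$ be the integral of $u(t)$ over the times when its support is $A$. The inequalities of Minkowski and Hölder give $\|v\|\le\int\|u(t)\|_\alpha\,dt\le T^{1/q}\Phi^{1/\alpha}$. ∎

Let $B=2\kappa$. A *cell* is an interval $[zB^k,(z+1)B^k)$ and a *slot* is an interval $[z/2,(z+1)/2)$, where $z,k\in\mathbb Z$.

---

**Algorithm 2: Cell-Density**

1. When $j_i$ is released, find the unique power of $B$ in $\big((d_i-r_i)/4,\ \kappa(d_i-r_i)/2\big]$. Let $C_i$ be the first cell of this length that starts at or after $r_i$.
2. Set $D_i(t)=w_i'/|C_i|$ for $t\in C_i$, and $D_i(t)=0$ otherwise.
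3. In the slot starting at time $t$, send the virtual amounts $D(t)/2$ with minimum energy, as in Lemma 5.

---

Step 3 amounts to minimizing $\sum_iD_i^\alpha x_i^{1-\alpha}$ over time shares $x$ in the convex hull of the compatible sets. On a line, total unimodularity shows that this hull is described by $x\ge0$ and the link constraints $\sum_{i:\,e\in\mathcal P_i}x_i\le1$, of which $O(n)$ are distinct.

For a cell $C=[a,a+T)$, write $C^+=[a-T,a+4T)$.

**Lemma 6.** *Cell-Density is an online algorithm with stretch $\kappa$, and its energy is $\int\|D(t)\|^\alpha dt$. The span of $j_i$ lies in $C_i^+$.*

*Proof.* The cell $C_i$ starts in $[r_i,r_i+|C_i|)$, so it ends before $r_i+2|C_i|\le r_i+\kappa(d_i-r_i)$. Since $d_i-r_i<4|C_i|$, the span lies in $C_i^+$.

As $|C_i|>1/4$, its length is $1/2$ or an integer. Hence $D(t)$ is constant on each slot and known at its start. Every flow receives its whole virtual weight, and by Lemma 5 a slot costs $\frac12\|D(t)\|^\alpha$. ∎

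### B. Performance Analysis

Fix any reference schedule with stretch 1. Let $\Phi^*$ be its energy, and let $\Phi_i$ be the part spent on $j_i$. By convexity we may assume that it sends $j_i$ at one rate for some total time $p_i$, so that $\Phi_i=(w_i')^\alpha p_i^{1-\alpha}$.

**Theorem 3.** *On every network, Cell-Density with stretch $\kappa$ has competitive ratio $O\big((1+\log_{2\kappa}\min\{n,\Delta\})^{\alpha-1}\big)$.*

*Proof.* Consider only cells to which some flow is assigned. Let $w^C$ be the vector of virtual weights of the flows assigned to $C$, and let $\Phi_C$ be the sum of their $\Phi_i$. The reference schedule sends these flows within $C^+$, so Lemma 5 gives

$$\|w^C\|^\alpha\le(5|C|)^{\alpha-1}\Phi_C.\tag{6}$$

By subadditivity,

$$\|D(t)\|\le5^{1/q}\sum_{C\ni t}\big(\Phi_C/|C|\big)^{1/\alpha}.\tag{7}$$

The cells containing $t$ have distinct lengths, and at most $2+\log_B\Delta$ lengths occur. Applying Hölder's inequality to (7) and integrating bounds the energy by $(5(2+\log_B\Delta))^{\alpha-1}\Phi^*$.

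For the bound in terms of $n$, put $\Psi_C=\max\{\Phi_C,\Phi^*/n\}$, so that $\sum_C\Psi_C\le2\Phi^*$. Group the cells by the value of $\lfloor\log_B(\Phi^*/\Psi_C)\rfloor$. There are at most $R=1+\log_Bn$ groups, and the values $\Psi_C$ within a group differ by a factor less than $B$.

Fix $t$ and a group. List the cells of the group that contain $t$ as $C^0,C^1,\dots$, by increasing length. Then $|C^k|\ge B^k|C^0|$, so for $k\ge1$,

$$\Psi_{C^k}/|C^k|\le B^{1-k}\,\Psi_{C^0}/|C^0|\le 2^{1-k}\,\Psi_{C^0}/|C^0| .$$

Since $1+(1-2^{-1/\alpha})^{-1}\le3\alpha$, the group contributes at most $3\alpha(\Psi_{C^0}/|C^0|)^{1/\alpha}$ to the sum in (7). Hölder's inequality over the groups yields

$$\|D(t)\|^\alpha\le(5R)^{\alpha-1}(3\alpha)^\alpha\sum_{C\ni t}\Psi_C/|C| .$$

Integrating, the energy is at most $2(3\alpha)^\alpha(5R)^{\alpha-1}\Phi^*$. ∎

Theorems 2 and 3 together answer our question.

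**Corollary 1.** *For $n\ge2\kappa$, the optimal competitive ratio of online DCFS with stretch $\kappa$ and at most $n$ flows, over all networks, is $\Theta((\log_{2\kappa}n)^{\alpha-1})$. This holds for both deterministic and randomized algorithms. With hard deadlines it is $\Theta(\log^{\alpha-1}n)$.*

**Corollary 2.** *Corollary 1 also holds, still without idle power or rate caps, if the algorithm must choose a single path for each flow before it first transmits, and the optimum also chooses paths.*

*Proof.* Paths on a line are unique, so the lower bound is unchanged. For the upper bound, at the start of each cell $C$ choose paths for its flows that minimize $\|w^C\|$. The reference paths are one candidate, so (6) holds. The rest of the proof of Theorem 3 uses only (6) and subadditivity. ∎

Paths in data center networks are usually short. In that case the same algorithm has a ratio independent of the number of flows.

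**Theorem 4.** *If the paths are given and have at most $L$ links, Cell-Density is $O(L^{\alpha-1})$-competitive.*

*Proof.* Let $\beta=\max\{\alpha,2\}$, and define $a_i>0$ by $a_i^\beta p_i^{1-\beta}=\Phi_i$. Put $y_i(t)=a_i/|C_i|$ on $C_i$ and $y_i(t)=0$ elsewhere, and let $Y_e=\sum_{i:\,e\in\mathcal P_i}y_i$.

The reference schedule sends the flows through a link $e$ at disjoint times. Hence the corresponding jobs, with sizes $a_i$ and windows $C_i^+$, can be run on one processor of power $s^\beta$ with energy $\sum_{i:\,e\in\mathcal P_i}\Phi_i$. Since $|C_i^+|=5|C_i|$, Fact 1 gives

$$\sum_e\int Y_e(t)^\beta dt\le5^\beta2^{\beta-1}\beta^\beta\,L\,\Phi^*.\tag{8}$$

In a given slot, draw an independent exponential variable of rate $y_i$ for every flow with $y_i>0$. Keep each flow whose variable is smaller than those of all flows conflicting with it. The kept set is compatible, and it contains $j_i$ with probability

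$$x_i\ge y_i\Big/\sum_{e\in\mathcal P_i}Y_e .$$

Divide the slot among the compatible sets according to this distribution, and send $j_i$ at virtual rate $D_i/x_i$. By Lemma 5, $\|D\|^\alpha\le\sum_iD_i^\alpha x_i^{1-\alpha}$. Moreover, since $\beta\ge2$,

$$\sum_iy_i^\beta x_i^{1-\beta}\le\sum_iy_i\Big(\sum_{e\in\mathcal P_i}Y_e\Big)^{\beta-1}\le L^{\beta-2}\sum_eY_e^\beta.\tag{9}$$

Let $\nu$ be the measure on pairs $(i,t)$ with $t\in C_i$ that has density $\Phi_i/|C_i|$. Its total mass is $\Phi^*$. With $z(i,t)=p_i/(|C_i|x_i(t))$, we have

$$D_i^\alpha x_i^{1-\alpha}=\frac{\Phi_i}{|C_i|}z^{\alpha-1},\qquad y_i^\beta x_i^{1-\beta}=\frac{\Phi_i}{|C_i|}z^{\beta-1}.$$

The algorithm's energy is thus at most $\int z^{\alpha-1}d\nu$. By (8) and (9), $\int z^{\beta-1}d\nu=O(L^{\beta-1})\Phi^*$. As $\alpha\le\beta$, Jensen's inequality for $\nu/\Phi^*$ gives $\int z^{\alpha-1}d\nu=O(L^{\alpha-1})\Phi^*$. ∎

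## V. Related Work

### A. Energy-Efficient Scheduling and Routing

Yao, Demers and Shenker [2] introduced speed scaling with deadlines, together with the online algorithms Average Rate and Optimal Available. Bansal, Kimbrel and Pruhs [3] showed that the latter is $\alpha^\alpha$-competitive. Albers, Antoniadis and Greiner [4] extended both algorithms to parallel processors with migration. Gupta, Krishnaswamy and Pruhs [7] obtained ratio $\alpha^\alpha$ for a broad class of fractional assignment and routing problems. Kononov and Kovalenko [8] gave offline approximations for jobs that need several processors at once.

In networks, Antoniadis et al. [9] and Nagarajan and Wang [10] studied offline and online routing with idle power. Their circuits are permanent and share links, so the difficulty lies in choosing routes. Khanna [11] obtained network-independent ratios for flow time plus energy under stochastic arrivals. Our lower bound needs neither a choice of routes nor idle power. The exclusive-circuit model and the virtual weights come from [1], and we know of no earlier online analysis of that model.

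### B. Online Scheduling with Conflicts

Im, Kulkarni and Munagala [12] showed that, under general packing constraints, deterministic nonclairvoyant algorithms need superconstant speed to be constant-competitive for flow time. A recent preprint [13] proves a speed lower bound of $\Omega(\sqrt{\log D})$ for randomized online algorithms with $D$ resources. These results concern response time at a fixed speed. Our sizes are known on arrival, our speeds are free, and our conflicts are those of intervals.

Several of our ingredients are classical. Nested segments appear in lower bounds for call control [14]. The geometric summation over cells in Theorem 3 follows a standard estimate for Haar expansions [15]. The exponential variables in Theorem 4 are a weighted form of the random-order proof of the Caro–Wei bound [16]. The main new ingredient is the construction of Section III-C, which keeps the price bound (1) exact while the entropy (3) stays bounded independently of the tournament depth.

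## VI. Conclusions

We determined the cost of not knowing future flows when deadline-constrained flows are scheduled on exclusive circuits with power $x^\alpha$, no idle power and no rate cap. The cost is a factor $\Theta(\log^{\alpha-1}n)$, it arises already on a line, and stretching the spans by a constant factor does not change its order. Bounded path length restores a constant ratio. The exact exponent of $L$, which lies between $(\alpha-1)/2$ and $\alpha-1$, remains open.
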